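# Stable Sparsified Mean Estimation at the Critical Budget Using Division Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rand-Proj-Spatial estimator of Jiang, Sharma and Joshi, each of $n$ clients sends a random $k$-dimensional projection of its vector in $\mathbb R^d$. At the budget $nk=d$, identical vectors can be recovered exactly. Small disagreements between the clients, however, are amplified by $1/\sigma$, where $\sigma$ is the least singular value of the stacked encoders. We ask how light the lower tail of $\sigma$ can be when the encoders are independent and identically distributed.

Uniformly random projections give $\Pr[\sigma\le t]\ge ct$. Complex and quaternionic projections improve the exponent to 2 and 4, and for odd $k$ no Lipschitz sampler improves it at all. We show that the optimal exponent is $k$, for every $k$ and every $n$. Our encoder draws its digits from a division algebra over $\mathbb Q$. At correlation $1-\varepsilon$, it lowers the mean squared error from order $\sqrt\varepsilon$ to the optimal order $\varepsilon$, up to logarithms, for every $k\ge3$. For two clients, exact recovery is compatible with finite variance if and only if $k\ge3$.

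## 1 Introduction

Distributed mean estimation (DME) is a basic step in federated learning. Client $i$ holds $x_i\in\mathbb R^d$ and may send $k<d$ numbers, from which a server estimates $\bar x=\frac1n\sum_i x_i$. The vectors are often similar, and a decoder can use this by letting one client's measurements stand in for another's.

Jiang, Sharma and Joshi [1] develop this idea in the Rand-Proj-Spatial estimator. Client $i$ draws its own $G_i\in\mathbb R^{k\times d}$ and sends $G_ix_i$. If all clients hold the same $x$ and the $nk$ measurements are linearly independent, the mean squared error (MSE) is $(\frac d{nk}-1)\|x\|^2$. In the range $nk\le d$ studied in [1], the error therefore vanishes at exactly one budget, $nk=d$. We call it the *critical budget*.

At this budget the server solves a square random linear system. Independent clients will sometimes choose nearly dependent subspaces, and a slight disagreement between their vectors then causes a large error. For uniformly random subspaces, the decoder that is exact on identical vectors has infinite variance on other inputs. This raises the following question.

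> *How well conditioned can the server's system be, if all clients must sample their encoders independently from one distribution?*

A first attempt is to regard $\mathbb R^d$ as a complex or quaternionic space. Near-singularity then requires two or four real coincidences in place of one. There are no further associative division algebras over $\mathbb R$, so this approach stops at four. It also offers nothing for odd $k$, where swapping two clients changes the sign of the determinant and a continuous family of encoders must pass through singular systems.

We use division algebras over $\mathbb Q$, which exist in every degree. Our contributions are as follows.

1. We determine the best lower tail of $\sigma$ up to a logarithm. For every $n\ge2$ and $k\ge1$, the infimum of $\Pr[\sigma\le t]$ over encoder distributions lies between $ct^k$ and $Ct^k\log(1/t)$ (Theorems 4.1 and 4.3).
2. We give an explicit encoder, Rand-Div, that attains any exponent below $k$ at all scales above a chosen resolution, with a polylogarithmic loss (Theorem 4.4). This determines the optimal MSE at high correlation up to logarithms (Corollary 4.6).
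3. We construct distributions under which exact recovery has finite variance, whenever $n=2$ and $k\ge3$, or $k>6n$ (Theorem 4.5). None exists for $k\le2$.

## 2 Related Work

**Distributed Mean Estimation.** Suresh et al. [3] study DME without distributional assumptions. Cross-client correlation is used with coordinate sampling in [2], with the subsampled randomized Hadamard transform (SRHT) in [1], and with collaborative compressors in [5]. Clients with distinct indices can divide the coordinates among themselves [4]. We keep the independent sampling of [1], which needs no such assignment.

**Least Singular Values.** The lower tail of the least singular value of a square Gaussian matrix has exponent 1 over $\mathbb R$ and 2 over $\mathbb C$ [6]. The linear bound extends, up to an exponentially small term, to broad classes of independent real entries [7, 8]. Mourtada [10] proves limits on this tail for arbitrary i.i.d. rows. The $\beta$-ensembles [9] realize every exponent, but they do not consist of i.i.d. blocks. Complex embeddings are used to stabilize coded computation in [11]. For general $n$, we know of no earlier construction from i.i.d. blocks of $k$ orthonormal rows that reaches exponent $k$ outside $k\in\{1,2,4\}$.

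**Division Algebras and Lattice Counting.** Space–time codes use division algebras to keep the difference of two codewords invertible [12–14]. That idea essentially gives the case $n=2$ of Theorem 4.3. For more clients we must count singular matrices. Katznelson [15] did so over $\mathbb Z$, and our count uses Schmidt's heights of subspaces [16]. Our main step is to count, with the sharp power of the digit size, matrices over a division algebra that are singular to high order in a formal variable. Related uses of integrality appear in fractal pattern avoidance [17]. The general-position condition behind Theorem 4.5 is modeled on hyperconvexity [18].

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. Logarithms have base 2. Positive constants $c,C$ may change from line to line. They depend only on $n$, $k$ and the exponent $s$, when one is present.

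**Problem Setup.** Throughout, $n\ge2$ and $d=nk$. An *encoder law* $\mu$ is a distribution on $k\times d$ matrices with orthonormal rows. The clients draw $G_1,\dots,G_n$ independently from $\mu$, and the server learns them from seeds. Let $G$ be the $d\times d$ matrix obtained by stacking them, and put
$$S=G^TG=\sum_iG_i^TG_i,\qquad \sigma=\sigma_{\min}(G)\in[0,1].$$
All clients first apply one common uniformly random orthogonal matrix, which we absorb into the $G_i$. This leaves $\sigma$ unchanged and makes a scalar normalization sufficient for unbiasedness.

**Error Metric.** Normalize $\frac1n\sum_i\|x_i\|^2=1$. In terms of the correlation $\mathcal R$ of [1], define
$$\mathcal R=\frac{\sum_{i\ne l}\langle x_i,x_l\rangle}{\sum_i\|x_i\|^2},\qquad \varepsilon=1-\frac{\mathcal R}{n-1}.$$
Identical vectors have $\varepsilon=0$. We study the MSE $\mathbb E\|\hat x-\bar x\|^2$ for small $\varepsilon$.

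**The Rand-Proj-Spatial Estimator.** With the transformation that [1] proposes for known correlation, the server returns
$$\hat x=\bar\beta\,T(S)^{-1}\sum_iG_i^TG_ix_i,\qquad T(\lambda)=\varepsilon+(1-\varepsilon)\lambda,\tag{1}$$
where $\bar\beta$ makes $\hat x$ unbiased. The choice $T(\lambda)=\lambda$ is called Rand-Proj-Spatial(Max). When $G$ is almost surely invertible, it has $\bar\beta=1$ and is exact on identical vectors.

A Gauss–Markov argument reduces the design of $\mu$ to the tail of $\sigma$.

**Lemma 3.1 (MSE and Conditioning).** *For $0<\varepsilon<1$, the MSE of (1) has the same value $\mathcal E_\mu(\varepsilon)$ on all normalized inputs with parameter $\varepsilon$. It satisfies*
$$\frac{J}{4d}\le\mathcal E_\mu(\varepsilon)\le nJ,\qquad J=\varepsilon+2\varepsilon\int_{\sqrt\varepsilon}^1\frac{\Pr[\sigma\le t]}{t^3}\,dt.\tag{2}$$
*On isotropic Gaussian inputs with $\mathbb E\|x_i\|^2=1$ and pairwise correlation $1-\varepsilon$, no unbiased decoder, linear or not, has MSE below $\mathcal E_\mu(\varepsilon)$.*

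*If $G$ is almost surely invertible, then Rand-Proj-Spatial(Max) has finite MSE on all inputs exactly when $\mathbb E\sigma^{-2}<\infty$.*

Appendix A.1 contains the proof. We call $\mu$ *stable* if $\mathbb E\sigma^{-2}<\infty$.

## 4 The Rand-Div Encoder

We begin with the limits that any design must face.

**Theorem 4.1 (Limits on Conditioning).** *Let $0<t\le1$.*

*(a) Every encoder law has $\Pr[\sigma\le t]\ge ct^k$.*

*(b) The uniform law has $\Pr[\sigma\le t]\ge ct$.*

*(c) Let $k$ be odd and $G_i=\Gamma(\xi_i)$, where $\xi_i$ is a standard Gaussian vector of any dimension and $\Gamma$ is $K$-Lipschitz in the Frobenius norm. Then $\Pr[\sigma\le t]\ge\Pr[|N(0,1)|\le t/K]$.*

The proof is in Appendix B.1. Part (c) rules out Lipschitz samplers for odd $k$, so we turn to discrete ones.

**Digits.** We use two standard facts about central simple algebras [19].

* For every $k$ there is a central division algebra $\mathbb D$ over $\mathbb Q$ with $\mathbb D\otimes\mathbb R\cong\mathbb R^{k\times k}$. We view its elements as real matrices. It contains an order $\mathcal O$, that is, a subring with a $\mathbb Z$-basis $\omega_1,\dots,\omega_{k^2}$ that is also a $\mathbb Q$-basis of $\mathbb D$.
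* The determinant of a square block matrix over $\mathbb D$ is its reduced norm. It is a polynomial with integer coefficients in the $\omega$-coordinates of the blocks.

For $k=3$, one may take the basis $\Theta^i\Pi^j$ with $0\le i,j\le2$, where
$$\Theta=\operatorname{diag}\Big(2\cos\tfrac{2\pi}7,\ 2\cos\tfrac{4\pi}7,\ 2\cos\tfrac{8\pi}7\Big),\qquad \Pi=\begin{pmatrix}0&1&0\\0&0&1\\2&0&0\end{pmatrix}.$$

The *digits* are the $M^{k^2}$ elements of $\mathcal B_M=\{\sum_jc_j\omega_j:c_j\in[M]\}$. Fix $a\ge1$, independent of $M$, such that every array of at most $n\times n$ digits has norm at most $aM$.

**Encoding.** Given integers $M\ge3$ and $L\ge1$, set
$$r=\frac1{2\,d!\,(aML)^d}.$$
In Rand-Div$(M,L)$, client $i$ draws $L$ block rows $Z_{i,0},\dots,Z_{i,L-1}$, each consisting of $n$ independent uniform digits. It forms
$$Z_i(z)=\sum_{j<L}z^jZ_{i,j}$$
and lets $G_i$ have $k$ orthonormal rows whose span contains the rows of $Z_i(r)$. The decoder is still (1).

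**Order of singularity.** Let $Z(z)$ be the stack of the $Z_i(z)$, with $z$ a central formal variable. Elimination over $\mathbb D[[z]]$, always pivoting on an entry of least order, gives
$$Z(z)=U(z)\operatorname{diag}(z^{e_1},\dots,z^{e_n})\,U'(z),\qquad U,U'\in GL_n(\mathbb D[[z]]),\tag{3}$$
where $z^\infty=0$. Put $\nu=\sum_ie_i$. The base $r$ is small enough that $\sigma\ge r^{\nu+2}$. Thus $\sigma$ can be very small only if the digits satisfy many exact equations. Our main lemma bounds the probability of this event.

**Lemma 4.2 (Singularity to High Order).** *For every $n\ge1$, $M\ge3$ and $1\le\ell\le L$,*
$$\Pr[\nu\ge\ell]\le\big((2\ell)^C\,M^{-nk^2}\log M\big)^{\ell}.$$

Appendix B.2 gives the proof. Each additional order lowers the bound on $\sigma$ by a factor of about $M^{-nk}$ and the probability by about $M^{-nk^2}$. The ratio of these exponents is $k$.

### 4.1 Case I: A Single Scale

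**Theorem 4.3 (Optimal Exponent).** *For all $n\ge2$, $k\ge1$ and $0<t\le1/4$,*
$$c\,t^k\le\inf_\mu\Pr[\sigma\le t]\le C\,t^k\log(1/t).$$
*The upper bound is attained by Rand-Div with $L=1$.*

The error of Rand-Proj-Spatial(Max) is at most $\sigma^{-1}(\sum_i\|x_i-\bar x\|^2)^{1/2}$. At failure probability $\delta$, the best achievable amplification $1/\sigma$ is therefore $\delta^{-1/k}$, up to a logarithm. For uniform projections it is at least of order $\delta^{-1}$.

### 4.2 Case II: Many Scales at Once

The MSE in (2) depends on every scale between $\sqrt\varepsilon$ and $1$. Several layers of digits control all of them.

**Theorem 4.4 (Uniform Tail Bound).** *Let $n\ge2$, $0<s<k$ and $0<\tau\le1/4$. There are $M,L\le\log^C(1/\tau)$ such that Rand-Div$(M,L)$ satisfies*
$$\Pr[\sigma\le t]\le t^s\log^C(1/\tau)\qquad\text{for all }t\ge\tau.$$

Theorems 4.3 and 4.4 are proved in Appendix B.3. The law in Theorem 4.4 depends on the resolution $\tau$. A recursive construction removes that dependence, at some cost in the exponent when $n\ge3$.

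**Theorem 4.5 (One Law for All Scales).** *There is an encoder law with $\mathbb E\sigma^{-s}<\infty$ in each of the following cases:*

*(a) $n=2$ and $0<s<k$;*

*(b) $n\ge2$ and $0<s<k/(3n)$.*

*No such law exists for $s\ge k$. In particular, two clients have a stable law if and only if $k\ge3$, and $n$ clients have one whenever $k>6n$.*

See Appendix B.4 for the proof.

### 4.3 Optimal Error at High Correlation

Let $\mathcal E^*(\varepsilon)=\inf_\mu\mathcal E_\mu(\varepsilon)$.

**Corollary 4.6 (MSE at the Critical Budget).** *Fix $n\ge2$ and $k$. As $\varepsilon\to0$, the optimal MSE is as follows.*

| Budget per client | $\mathcal E^*(\varepsilon)$ |
|---|---|
| $k=1$ | $\Theta(\sqrt\varepsilon)$ |
| $k=2$ | $\Theta(\varepsilon\log(1/\varepsilon))$ |
| $k\ge3$ | between $c\varepsilon$ and $\varepsilon\log^C(1/\varepsilon)$ |
| $k\ge3$, with $n=2$ or $k>6n$ or $4\mid k$ | $\Theta(\varepsilon)$ |

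*The uniform law has MSE $\Omega(\sqrt\varepsilon)$ for every $k$, and so does every fixed law in Theorem 4.1(c).*

*Proof.* Insert the tail bounds into (2). All lower bounds come from Theorem 4.1. The upper bounds for $k=1$, $k=2$ and $4\mid k$ come from the classical ensembles in Appendix A.2. For $k\ge3$, use Theorem 4.4 with $s=5/2$ and $\tau=\sqrt\varepsilon$. The remaining cases follow from Theorem 4.5 and $J\le\varepsilon\,\mathbb E\sigma^{-2}$. ∎

For fixed $d$, the SRHT and Rand-$k$ laws have finite support. Two clients then coincide with positive probability, so by (2) the MSE stays bounded away from zero as $\varepsilon\to0$.

## 5 Limitations

**1) Constants.** Our results fix $n$ and $k$ and concern small $t$ or $\varepsilon$. The constants are large, and Rand-Div needs high numerical precision. We have run no experiments and do not claim an advantage over SRHT at moderate correlation.

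**2) A remaining gap.** Suppose $n\ge3$, $3\le k\le6n$ and $4\nmid k$. In this range we determine the MSE only up to a polylogarithmic factor, and we do not decide whether a stable law exists.

## 6 Conclusion

Independent blocks of $k$ measurements can give the least singular value a lower tail with exponent $k$, and no larger exponent is possible. Rational division algebras achieve this for every $k$. As a result, Rand-Proj-Spatial can have an MSE nearly linear in $\varepsilon$ at the smallest budget that permits exact recovery. It remains open whether, for all $n\ge3$ and all $k$, one law can come arbitrarily close to exponent $k$ at every scale.

## Appendix A: Additional Details on the Estimator

### A.1 Proof of Lemma 3.1

Write $\rho=1-\varepsilon$ and $P_i=G_i^TG_i$.

**Computing $\bar\beta$.** The common rotation makes $\mathbb E[T(S)^{-1}P_i]$ a scalar matrix, and it does not depend on $i$. Hence
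$$1/\bar\beta=\tfrac1d\,\mathbb E\operatorname{tr}\big(ST(S)^{-1}\big).$$
The eigenvalues of $S$ lie in $[0,n]$ and have average 1. Jensen's inequality and $T(S)\preceq nI$ give $1\le\bar\beta\le n$.

**Computing the MSE.** Let $x_i=\sqrt\rho\,g+\sqrt\varepsilon\,g_i$ with independent $g,g_i\sim N(0,I/d)$. Given the encoders and the messages, the conditional mean of $g$ is
$$\sqrt\rho\,T(S)^{-1}\sum_iP_ix_i=\sqrt\rho\,\hat x/\bar\beta.$$
Every square-integrable unbiased decoder $\tilde x$ therefore satisfies
$$\mathbb E\langle\tilde x,\hat x\rangle=\frac{\bar\beta}{\sqrt\rho}\,\mathbb E\langle\tilde x,g\rangle=\frac{\bar\beta}{\sqrt\rho}\,\mathbb E\langle\bar x,g\rangle=\bar\beta.$$
Taking $\tilde x=\hat x$ gives $\mathbb E\|\hat x\|^2=\bar\beta$. Cauchy–Schwarz then gives $\mathbb E\|\tilde x\|^2\ge\bar\beta$, which proves optimality.

For fixed inputs, symmetry makes $\mathbb E\|\hat x\|^2$ a linear combination of $\sum_i\|x_i\|^2$ and $\sum_{i\ne l}\langle x_i,x_l\rangle$. So it equals $\bar\beta$ on every normalized input with parameter $\varepsilon$. Such an input has $\|\bar x\|^2=\rho+\varepsilon/n$.

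Put $h=\frac\varepsilon d\,\mathbb E\operatorname{tr}T(S)^{-1}$. Then $\rho=\bar\beta(1-h)$, and
$$\mathcal E_\mu(\varepsilon)=\bar\beta h-\varepsilon/n.$$
Jensen's inequality gives $h\ge\varepsilon$, so $h/2\le\mathcal E_\mu(\varepsilon)\le nh$. Moreover, $J=\mathbb E\min(1,\varepsilon/\sigma^2)$ and
$$\max(\varepsilon,\sigma^2)\le T(\sigma^2)\le2\max(\varepsilon,\sigma^2).$$
Thus $J/(2d)\le h\le J$, which proves (2).

**The Max decoder.** Its error is $G^{-1}$ applied to the stack of the vectors $G_i(x_i-\bar x)$, so $\mathbb E\sigma^{-2}<\infty$ suffices for finite MSE. Conversely, take a unit vector $x_1$ and set the other vectors to zero. By symmetry,
$$\mathbb E\|\hat x\|^2=\frac1{nd}\,\mathbb E\operatorname{tr}S^{-1}\ge\frac1{nd}\,\mathbb E\sigma^{-2}.\qquad∎$$

### A.2 The classical ensembles

For $k=1,2,4$, let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. Client $i$ draws a uniform unit vector $u_i\in\mathbb F^n$ and sends $u_i^*x_i\in\mathbb F$.

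Let $\delta_i$ be the distance from $u_i$ to the $\mathbb F$-span of the other vectors. The columns of $G^{-1}$ over $\mathbb F$ have lengths $1/\delta_i$, so $\sigma^{-2}\le\sum_i\delta_i^{-2}$. Since $\delta_i^2\sim\mathrm{Beta}(k/2,(d-k)/2)$, we obtain $\Pr[\sigma\le t]\le Ct^k$.

If $4\mid k$, apply the same quaternionic encoder to each of $k/4$ groups of coordinates. The resulting law has $\Pr[\sigma\le t]\le Ct^4$ and is stable.

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 4.1

We omit the common rotation, which does not affect $\sigma$.

**(a)** Condition on $G_3,\dots,G_n$. Their common kernel has dimension at least $2k$, so it contains a subspace $V$ of dimension $k+1$. For $i=1,2$, use the same measurable rule to choose a unit vector $w_i\in V\cap\ker G_i$. Then
$$\sigma\le\|Gw_1\|=\|G_2(w_1-w_2)\|\le\|w_1-w_2\|.$$
Partition the unit sphere of $V$ into $N\le Ct^{-k}$ sets of diameter at most $t$. The $w_i$ are conditionally i.i.d., so they fall in the same set with probability at least $1/N$.

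**(b)** Condition on the first $d-1$ rows of $G$, and let $w$ be a unit vector orthogonal to them. The last row $u$ is uniform on the unit sphere of a subspace of dimension $d-k+1\ge2$ that contains $w$. Hence $\sigma\le|\langle u,w\rangle|\le t$ with probability at least $ct$.

**(c)** The function $\operatorname{sgn}(\det G)\,\sigma_{\min}(G)$ is 1-Lipschitz, because a segment joining determinants of opposite signs contains a singular matrix. It therefore defines a $K$-Lipschitz function $\phi$ of $(\xi_1,\dots,\xi_n)$.

Swapping two clients multiplies $\phi$ by $(-1)^k=-1$, so $0$ is a median of $\phi$. Gaussian isoperimetry [21] bounds each of $\Pr[\phi>t]$ and $\Pr[\phi<-t]$ by $\Pr[N(0,1)>t/K]$. ∎

### B.2 Proof of Lemma 4.2

For a subspace $X\subseteq\mathbb Q^m$, let $H(X)$ be the covolume of $X\cap\mathbb Z^m$ in its real span, with $H(0)=1$. We use three standard lattice facts [16, 20].

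* **(L1)** $H(X)=H(X^\perp)$. If $X\subseteq Y$, the projection of $Y\cap\mathbb Z^m$ orthogonally to $X$ is a lattice of covolume $H(Y)/H(X)$.
* **(L2)** The product of the successive minima of $X\cap\mathbb Z^m$ is at most $m^{m/2}H(X)$. This follows from Minkowski's second theorem.
* **(L3)** Suppose a lattice of rank $p$ and covolume $H$ contains $p$ independent vectors of length at most $R$. Then it has at most $((p+2)R)^p/H$ points of length at most $R$. Indeed, the Voronoi cells of these points lie in the ball of radius $(1+p/2)R$.

**Setting up.** Put $b=nk^2$ and $m=b\ell$. The basis $\omega_j$ identifies $(\mathbb D[z]/z^\ell)^n$ with $(\mathbb Q^b)^\ell=\mathbb Q^m$. The $n$ block columns of $Z(z)$ modulo $z^\ell$ become independent uniform points of $[M]^m$.

Let $W$ be the right submodule generated by these columns, and let $X=W^\perp$. By (3),
$$\dim_{\mathbb Q}X=k^2e,\qquad e=\sum_i\min(e_i,\ell).$$
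The event $\nu\ge\ell$ implies $\ell\le e\le n\ell$. Fix such an $e$, and let $\mathcal X_e$ be the set of subspaces $X$ of dimension $k^2e$ that arise from some choice of digits.

The transposes of the right multiplications by elements of $\mathbb D$ make $\mathbb Q^m$ a left $\mathbb D$-module. Each $\omega_j$ acts by an integer matrix of norm at most $C$. The transpose of multiplication by $z$ is
$$\partial(v^{(0)},\dots,v^{(\ell-1)})=(v^{(1)},\dots,v^{(\ell-1)},0).$$
This map commutes with $\mathbb D$, is nilpotent, preserves integrality and does not increase length. Every $X\in\mathcal X_e$ is invariant under both $\mathbb D$ and $\partial$.

**The probability of one subspace.** For $X\in\mathcal X_e$, take a choice of digits that produces it. Multiplying its columns by the elements $z^i\omega_j$ gives integer vectors of length at most $CM\sqrt\ell$ that span $X^\perp$. By (L1) and Hadamard's inequality,
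$$H(X)\le(CM\sqrt\ell)^m.\tag{4}$$
By (L3), the space $X^\perp$ contains at most $(C\ell^{3/2}M)^{m-k^2e}/H(X)$ points of $[M]^m$. For $X$ to occur, all $n$ columns must lie in $X^\perp$. Hence
$$\Pr[W^\perp=X]\le(2\ell)^{C\ell}M^{-be}H(X)^{-n}.\tag{5}$$

**A chain of short vectors.** We build subspaces $0=X_0\subset\dots\subset X_e=X$, each invariant under $\mathbb D$ and $\partial$.

Given $X_{j-1}$, take a shortest integer vector $v$ in $X\setminus X_{j-1}$. Let $v_j$ be the last of $v,\partial v,\partial^2v,\dots$ that lies outside $X_{j-1}$. It is again a shortest such vector, and $\partial v_j\in X_{j-1}$. Set
$$X_j=X_{j-1}+\mathbb Dv_j.$$
This space is invariant. Its dimension is $k^2j$ because $\mathbb D$ is a division algebra.

By construction, $1\le\|v_1\|\le\dots\le\|v_e\|$. Every successive minimum of $X\cap\mathbb Z^m$ with index above $k^2(j-1)$ is at least $\|v_j\|$. Let $R_j$ be the power of two with $R_j/2<\|v_j\|\le R_j$. Then (L2) gives
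$$\prod_{j=1}^eR_j^{k^2}\le(2\ell)^{C\ell}H(X).\tag{6}$$
Call $(R_1,\dots,R_e)$ the *profile* of $X$. By (4) and (6), there are at most $((2\ell)^C\log M)^e$ profiles.

**Counting the chains.** Fix a profile and a subspace $X_{j-1}$ that occurs with it. We claim that there are at most $CR_j^b$ choices for $X_j$.

Inside $\mathbb Q^{b+m}$, consider
$$Y=\{(u,v):u\in\mathbb Q^b,\ v\in X_{j-1}\},\qquad Y_0=\{(v,0):v\in X_{j-1}\}.$$
The identity $(v,0)=(v^{(0)},\partial v)$ shows that $Y_0\subset Y$ and $(v_j,0)\in Y$. Both $Y$ and $Y_0$ have height $H(X_{j-1})$. By (L1), projecting the integer points of $Y$ orthogonally to $Y_0$ gives a lattice of rank $b$ and covolume exactly 1.

The space $X_{j-1}$ is spanned by the integer vectors $\omega_iv_{j'}$ with $j'<j$. These have length at most $CR_j$. Hence $Y$, and with it the projected lattice, has a spanning set of lattice vectors of length at most $CR_j$.

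By (L3), the projection of $(v_j,0)$ has at most $CR_j^b$ possible values. That projection determines $v_j$ modulo $X_{j-1}$, and so determines $X_j$. This proves the claim.

**Summing.** A given profile belongs to at most $C^e\prod_jR_j^{nk^2}$ subspaces. By (6), each of them has $H(X)^{-n}\le(2\ell)^{C\ell}\prod_jR_j^{-nk^2}$. The powers of $R_j$ cancel. Summing (5) over subspaces and profiles, and using $e\ge\ell$, we obtain
$$\Pr[\nu\ge\ell]\le\sum_{e=\ell}^{n\ell}\theta^e,\qquad\theta=(2\ell)^CM^{-b}\log M.$$
If $\theta\le1/2$, the sum is at most $(2\theta)^\ell$. Otherwise $(2\theta)^\ell\ge1$ bounds the probability trivially. ∎

### B.3 Proofs of Theorems 4.3 and 4.4

**One layer.** Let $L=1$. If $\nu=0$, then $\det Z$ is a nonzero integer and $\|Z\|\le aM$. Hence $\sigma_{\min}(Z)\ge(aM)^{1-d}$.

Write $Z_i=A_iG_i$, where $\|A_i\|=\|Z_i\|\le aM$. Since $G^{-1}=Z^{-1}\operatorname{diag}(A_i)$, we get $\sigma\ge(aM)^{-d}$.

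For small $t$, take the largest integer $M$ with $(aM)^{-d}>t$. Lemma 4.2 gives
$$\Pr[\sigma\le t]\le CM^{-dk}\log M\le Ct^k\log(1/t).$$
Larger $t$ are covered by increasing $C$. Together with Theorem 4.1(a), this proves Theorem 4.3.

**From $\nu$ to $\sigma$.** Now let $L$ be arbitrary and suppose $\nu<\infty$. View $Z(z)$ as a real $d\times d$ polynomial matrix. In each of its minors, the absolute values of the coefficients sum to at most
$$B=d!\,(aML)^d=\frac1{2r}.$$
By (3), the determinant vanishes to order exactly $k\nu$ at $z=0$. Every entry of the adjugate vanishes to order at least $k\nu-\max_ie_i\ge(k-1)\nu$.

The determinant has integer coefficients, so
$$|\det Z(r)|\ge r^{k\nu}(1-Br)=\tfrac12r^{k\nu}.$$
Each entry of the adjugate at $r$ has absolute value at most $Br^{(k-1)\nu}$. Thus $\|Z(r)^{-1}\|\le d\,r^{-\nu-1}$. Passing to orthonormal rows costs a factor of at most $aML$, and $d\,aML\le1/r$. We conclude that
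$$\sigma\ge r^{\nu+2}.\tag{7}$$

**Choosing the parameters.** Take $L=\lceil\log(1/\tau)\rceil\ge2$, so that $r^L\le\tau$, and take $M=L^A$. Since $s<k$, a sufficiently large integer $A=A(n,k,s)$ ensures
$$(2L)^CM^{-dk}\log M\le\big(2\,d!\,(aML)^d\big)^{-s}=r^s$$
for all $L\ge2$. Lemma 4.2 and (7) now give
$$\Pr[\sigma<r^{\ell+1}]\le\Pr[\nu\ge\ell]\le r^{s\ell}\qquad(0\le\ell\le L).$$

For $\tau\le t<r$, choose $0\le\ell\le L$ with $r^{\ell+2}\le t<r^{\ell+1}$. Then $\Pr[\sigma\le t]\le r^{-2s}t^s$. The same bound is trivial for $t\ge r$. Finally $1/r\le L^C$, which proves Theorem 4.4. ∎

### B.4 Proof of Theorem 4.5

Theorem 4.1(a) implies $\mathbb E\sigma^{-s}=\infty$ for $s\ge k$. We turn to the constructions, each of which uses its own base $r$.

**Part (a).** Put $r=\frac14(2aM)^{-k}$. Client $i$ forms $X_i=\sum_{j\ge0}r^j\zeta_{i,j}$ from independent uniform digits, and uses the row space of $[I_k,\ X_i]$.

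Let $v$ be the first position where the two digit sequences differ. The difference of the digits there has norm at most $2aM$ and a nonzero integer determinant. Its least singular value is therefore at least $(2aM)^{1-k}$. After division by $r^v$, the later positions contribute at most $4aMr$, which is half of this.

The $X_i$ are bounded, so $\sigma\ge c_Mr^v$ for some $c_M>0$. Since $\Pr[v\ge\ell]=M^{-k^2\ell}$, the moment $\mathbb E\sigma^{-s}$ is finite whenever $r^{-s}<M^{k^2}$. This holds for $s<k$ and large $M$.

**Part (b): an alphabet in general position.** Let $q=\lfloor M^{k^2}/\log^2M\rfloor$. Draw $q$ independent $n\times n$ arrays of uniform digits and divide them by $aM$. Call the results $g_1,\dots,g_q$.

Given nonnegative integers $m_\alpha$ with sum $m\in[n]$, stack the first $m_\alpha$ block rows of each $g_\alpha$. We call the result a *pattern*. Its leading $m\times m$ blocks are independent scaled digits. By Lemma 4.2, they form a singular matrix with probability at most $CM^{-mk^2}\log M$.

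There are at most $q^m$ patterns of size $m$. For large $M$, a union bound lets us fix the $g_\alpha$ so that none of these matrices is singular. Every pattern then has norm at most 1. By integrality of the determinant, its leading square submatrix has least singular value at least $\delta=(aM)^{-d}$.

**Part (b): encoding words.** Put
$$K=\frac4\delta,\qquad r=\frac{\delta^2}{8n},\qquad\Lambda=\operatorname{diag}(1,r,\dots,r^{n-1})\otimes I_k.$$
For words over $[q]$, define $F_\emptyset=[I_k,\ 0]$ and
$$F_{\alpha w}=N_{\alpha w}^{-1}F_w\Lambda g_\alpha,$$
where $N_{\alpha w}$ is the leading $k\times k$ block of $F_w\Lambda g_\alpha$.

Take $m\le n$ distinct words of equal length. Let $v_{ij}$ be the length of the common prefix of words $i$ and $j$, and put $V=\max_i\sum_{j\ne i}v_{ij}$. We claim that their matrices are well defined and that their stack has the form
$$A\,[I_{mk},\ Y],\qquad\|Y\|\le K,\qquad\|A^{-1}\|\le K(K/r)^V,\tag{8}$$
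with $A=I_k$ when $m=1$.

We use induction on the length, the case of length zero being immediate. Group the words by their first letter. Suppose $m_\alpha\ge1$ words begin with $\alpha$, and let $A_\alpha,Y_\alpha,V_\alpha$ describe their suffixes. If $\Lambda_\alpha$ is the leading $m_\alpha k\times m_\alpha k$ submatrix of $\Lambda$, then
$$[I,\ Y_\alpha]\Lambda=\Lambda_\alpha[I,\ Y'_\alpha],\qquad\|Y'_\alpha\|\le rK.$$

The stack of the matrices $[I,\ Y'_\alpha]g_\alpha$ differs from a pattern by at most $nrK=\delta/2$. It therefore has norm at most 2 and equals $Q[I,\ Y]$, with $\|Q^{-1}\|\le2/\delta$ and $\|Y\|\le K$.

Applied to one word, this shows that each $N_w$ is invertible with $\|N_w\|\le2$. In general,
$$A=\operatorname{diag}(N_w^{-1})\,\operatorname{diag}(A_\alpha\Lambda_\alpha)\,Q,\qquad\text{so}\qquad\|A^{-1}\|\le K\max_\alpha r^{1-m_\alpha}\|A_\alpha^{-1}\|.$$
A group with $m_\alpha=1$ contributes 1 to the maximum. A larger group contributes at most $(K/r)^{m_\alpha-1+V_\alpha}$. Since $V=\max_\alpha(m_\alpha-1+V_\alpha)$, claim (8) follows.

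**Part (b): the limiting law.** Let $\mu_L$ be the law obtained by orthonormalizing $F_w$ for a uniform word $w$ of length $L$. Each $F_w$ has norm at most $1+K$. So when the $n$ words are distinct, (8) gives $\sigma\ge c_M(r/K)^V$.

Given word $i$, the variables $v_{ij}$ with $j\ne i$ are independent and satisfy $\Pr[v_{ij}\ge\ell]\le q^{-\ell}$. Hence
$$\mathbb E\big[\sigma^{-s};\ \text{words distinct}\big]\le c_M^{-s}\,n\Big(\sum_{\ell\ge0}q^{-\ell}(K/r)^{s\ell}\Big)^{n-1}.$$
We have $K/r=32n(aM)^{3d}$. If $s<k/(3n)$, then $3ds<k^2$, and the series converges for large $M$. Fix such an $M$ and call the resulting bound $B_0$. It does not depend on $L$.

For every $u>0$ we obtain
$$\mathbb E_{\mu_L}\min(\sigma^{-s},u)\le B_0+un^2q^{-L}.$$
The space of matrices with orthonormal rows is compact, so a subsequence of the $\mu_L$ converges weakly to some $\mu$. The integrand is bounded and continuous in $(G_1,\dots,G_n)$. Letting $L\to\infty$ along this subsequence, and then $u\to\infty$, gives $\mathbb E_\mu\sigma^{-s}\le B_0$. ∎
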